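\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newcommand{\LR}{\operatorname{LReach}}
\newcommand{\Lock}{\mathrm{Lock}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathcal T}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nil}{\varnothing}

\title{The Complexity of Locking at Minimum Sample Size\\
\large From fan-out halving to a $\coNP$/$\Pi_2^p$ dichotomy for slot languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

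\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of deciding whether a positive sample locks
Kuriyama's fixed-observation MCFG learner on the slot languages $X_{k,r}$,
under the slot observer.  For every fixed $k\ge2$ the problem is
$\coNP$-complete at fan-outs two and three, and $\Pi_2^p$-complete at every
fixed fan-out from four on.  Both lower bounds hold for unimodular samples of
the minimum cardinality $1+r(k-1)$.  The negative instances fail at every
fan-out and in every slot order.

The threshold comes from a halving theorem: on these languages, fan-out $f$ has
exactly the power of derivations on unions of $\lfloor f/2\rfloor$ arcs of the
slot cycle.  Thus fan-outs $2g$ and $2g+1$ generate the same words for $g\ge1$,
and locking is invariant under rotation and reflection of the slots.

Unless $\NP=\coNP$, the known locking certificates therefore have no complete
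extension that is checkable in polynomial time.  We also give two unconditional
binary examples of minimum size.  One never locks, yet generates every pattern
on every set of at most $(r-14)/25$ slots.  The other locks at fan-out two, yet
needs $2^{\Omega(r)}$ certificate branches over modules of at most four slots.
\end{abstract}

\section{Introduction}

A positive sample locks a learner if the learner outputs the target language on
that sample and on every larger one.  Kuriyama \cite{Kuriyama} analyzes this
event for a learner of multiple context-free grammars (MCFGs) on finite test
languages $X_{k,r}$, whose words consist of $r$ independent slots with $k$
values each.  A locking sample has at least $1+r(k-1)$ words, and at that size
it must be unimodular.  For $k=2$ this arithmetic test is exact when $r\le3$.
It fails at $r=4$, where the order-sensitive cases are explained by Horn
certificates for nonlocking and Cartesian certificates for locking.  These
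certificates are not claimed to be complete, and it is asked whether a graph of
crossing exchanges can give tractable criteria at higher rank.  The question
behind both points is:
\[
 \boxed{\text{How hard is it to recognize a locking sample of minimum size?}}
\]

The size restriction is the main obstacle to a lower bound.  A unimodular
sample of minimum size is an affine basis, so each target word has exactly one
expansion in the sample words.  A reduction cannot spend a word on a clause, or
on disposing of ill-formed inputs, without opening a new slot.  The values of
that slot must then be generated in combination with all the others.

There are three groups of results.  First, fan-out $f\ge2$ acts on the slots as
a budget of $\lfloor f/2\rfloor$ cyclic arcs.  Second, locking is
$\coNP$-complete with one arc and $\Pi_2^p$-complete with two or more, already
for unimodular samples of minimum size.  Both reductions use one construction,
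the \emph{sealed sample}, in which a derivation of a suitable word forces a
partition with prescribed local properties.  Third, the same samples give
unconditional lower bounds for both kinds of certificate.  They also show that
the problem stays hard when every two-slot exchange is a composite of
single-slot exchanges, so that no irreducible two-slot exchanges are left to
cross.

\subsection*{Relation to prior work and scope}

The setting is identification from positive data \cite{Gold} by substitution in
shared contexts, as developed by Clark and Eyraud \cite{CE} and extended to
MCFGs \cite{Seki} by Yoshinaka \cite{Yoshinaka}.  That line of work, including
its fixed-observation version \cite{KuriyamaMCFG}, studies the existence and
size of characteristic samples.  We study their recognition.  The closest work
is \cite{Kuriyama}, from which we take the learner, the languages and the
certificates.  Lemma~\ref{lem:increment} is a local form of its lattice
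invariant, and the proof of Theorem~\ref{thm:halving} uses its half-slot
rigidity argument.  We know of no earlier complexity bound for locking on
$X_{k,r}$.  Kanazawa and Kapp\'e \cite{KK} prove decidability of equivalence for
Clark-congruential grammars, a related problem whose inputs are grammars.

We use two classical theorems.  Validity of DNF formulas is $\coNP$-complete
\cite{Cook}, and truth of $\forall\exists$ sentences with a 3-CNF matrix is
$\Pi_2^p$-complete \cite{Stockmeyer,Wrathall}.  Giving each DNF term its own
parse is the standard idea behind hardness of equivalence for finite languages
\cite{SM}.  Satta \cite{Satta} showed that crossing discontinuous constituents
make recognition $\NP$-hard when rule rank is unbounded.  Those results allow
arbitrary expressions or grammars.  What is new here is the realization of such
behaviour in a grammar induced from an affine basis.

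All statements concern the specified learners, not arbitrary ones.  As in
\cite{Kuriyama}, rule rank is not capped and the alphabet grows with $r$.

\section{Reconstruction setting and main theorem}

Let $k,r\ge2$, $[r]=\{1,\ldots,r\}$ and $\Omega=\{0,\ldots,k-1\}^r$.  The
elements of $[r]$ are \emph{slots}.  Using pairwise distinct terminals, put
\[
 w_x:=a_{1,x_1}\cdots a_{r,x_r}\,b_{1,x_1}\cdots b_{r,x_r},
 \qquad X_{k,r}:=\{w_x:x\in\Omega\}.
\]
We identify a sample with a nonempty set $K\subseteq\Omega$.  Each slot owns two
of the $2r$ terminal positions.  A \emph{mask} $M$ is a nonempty set of
positions, its \emph{components} are its maximal intervals, and $w_x|_M$ is the
tuple of strings on those components.

The slot observer records only the positions of the terminals.  Under it, the
learner with fan-out bound $f$ is the following trace system
\cite[Section~5 and Appendix~G]{Kuriyama}.  Its states are the tuples $w_u|_M$,
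where $u\in K$ and $M$ has at most $f$ components.
\begin{enumerate}[label=(L\arabic*)]
\item Each sampled word is a start state, and each state derives its own tuple.
\item There is a unary rule from $w_u|_M$ to $w_v|_M$ if $w_u$ and $w_v$ agree
      outside $M$.
\item For pairwise disjoint masks $M_1,\ldots,M_m\subseteq M$, there is a
      composition rule from the state $w_u|_M$ to the states
      $w_u|_{M_1},\ldots,w_u|_{M_m}$.  It keeps the other positions of $M$ as
      terminals.
\end{enumerate}
Since components are maximal intervals, the nonpermuting and nonmerging
conditions on (L3) hold automatically.  Let $\LR_f(K)$ be the set of $x$ for
which $w_x$ is generated.  We say that $K$ \emph{locks at fan-out $f$} if
$\LR_f(K)=\Omega$.  The rules grow with $K$, and only words of $X_{k,r}$ are
generated (Theorem~\ref{thm:halving}), so this says that $K$ is characteristic.
Let $\Lock_{k,f}$ be the problem of deciding this property, given $r$ and $K$.

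Let $\bar x\in\{0,1\}^{r(k-1)}$ have entry $1$ at $(j,i)$, $i\ne0$, exactly when
$x_j=i$.  A \emph{basis sample} has $1+r(k-1)$ elements, and the differences
$\bar u-\bar v$ of its elements generate $\mathbb Z^{r(k-1)}$.  These are the
minimum-cardinality unimodular samples of \cite{Kuriyama}.

\begin{theorem}[Locking dichotomy]
\label{thm:main}
Fix $k\ge2$ and $f\ge2$.  Then
\[
 \boxed{
 \Lock_{k,f}\text{ is }
 \begin{cases}
 \coNP\text{-complete}&\text{if }f\in\{2,3\},\\
 \Pi_2^p\text{-complete}&\text{if }f\ge4.
 \end{cases}}
\]
Hardness holds under the promise that $K$ is a basis sample which either locks
at fan-out $f$, or fails to lock at every fan-out and in every order of the
slots.
\end{theorem}

\section{Slot derivations and fan-out halving}

\subsection{Derivations on the slot cycle}

Fix $K$ and a target $x\in\Omega$.  Two sample words are \emph{$S$-adjacent},
for $S\subseteq[r]$, if they agree on $S$ or agree outside $S$.  Let $\equiv_S$
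be the equivalence relation this generates on $K$.  It is unchanged when $S$ is
complemented, and $\equiv_{[r]}$ relates all sample words.

\begin{definition}[Slot derivation]
Judgements $u\vdash S$, with \emph{label} $u\in K$ and $\nil\ne S\subseteq[r]$,
are derived as follows.
\begin{enumerate}[label=\textup{(D\arabic*)}]
\item $u\vdash\{j\}$ if $u_j=x_j$.
\item $u\vdash S$ if $v\vdash S$ and $u,v$ are $S$-adjacent.
\item $u\vdash S$ if $S$ is partitioned into two or more sets $S_i$ with
      $u\vdash S_i$.
\end{enumerate}
Arrange the slots on a cycle.  An \emph{arc} is a set of cyclically consecutive
slots.  A \emph{$g$-derivation} uses only unions of at most $g$ arcs, and an
$\infty$-derivation uses arbitrary sets.  Let $R_g(K)$ be the set of targets for
which some $u\vdash[r]$ has a $g$-derivation.
\end{definition}

Note that $R_\infty(K)$ does not depend on the order of the slots.

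\begin{lemma}[Local increments]
\label{lem:increment}
Suppose $u\vdash S$.  Let $d$ equal $\bar x-\bar u$ on the slots of $S$ and zero
elsewhere.  Then $d$ is a sum of differences $\bar v-\bar v'$ of sample words
that agree outside $S$.  In particular, if $j\in S$ and $u_j\ne x_j$, then two
sample words differ at $j$ and agree outside $S$.
\end{lemma}

\begin{proof}
In (D1), $d=0$.  Rule (D2) adds either zero or one such difference.  Rule (D3)
adds the vectors of the parts.
\end{proof}

\begin{lemma}[Rerooting]
\label{lem:reroot}
Let $1\le g\le\infty$, $x\in R_g(K)$ and $j\in[r]$.  Then some $u\in K$ with
$u_j=x_j$ has a $g$-derivation of $u\vdash[r]\setminus\{j\}$.
\end{lemma}

\begin{proof}
Follow a $g$-derivation from its root to the leaf $\{j\}$.  We claim that at each
judgement $u\vdash S$ on this path with $S\ne[r]$, the judgement
$u\vdash[r]\setminus S$ also has a $g$-derivation.  The set $[r]\setminus S$ is
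again a union of at most $g$ arcs.  A step (D2) preserves the claim, because
adjacency is invariant under complementation.  At a step (D3) with $j\in S_1$,
the complement of $S_1$ is partitioned by the other parts and, if nonempty, by
$[r]\setminus S$.  All of these are derived with the label $u$.  At the leaf the
claim is the lemma.
\end{proof}

\subsection{The exact power of each fan-out}

\begin{theorem}[Fan-out halving]
\label{thm:halving}
For every sample $K$ and every $f\ge2$, the trace system generates only words of
$X_{k,r}$, and
\[
 \boxed{\LR_f(K)=R_{\lfloor f/2\rfloor}(K).}
\]
\end{theorem}

\begin{proof}
Put $g=\lfloor f/2\rfloor$.  Let $x\in R_g(K)$.  Reroot at slot $r$, and restore
that slot by (D1) and (D3).  Every set in the resulting derivation is a union of
at most $g$ ordinary intervals.  Replace each set by the mask of all its
terminal positions, which has at most $2g$ components.  Then (D1) becomes (L1),
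(D2) becomes (L2) or leaves the state unchanged, and (D3) becomes (L3).  Hence
$x\in\LR_f(K)$.

For the converse, let $M$ have at most $f$ components.  Let $V(M)$ be the set of
slots with a position in $M$, and $C(M)$ the set of slots with both positions in
$M$.  We define a hull $H(M)$.  It is empty if $C(M)=\nil$.  It is $[r]$ if
$C(M)\ne\nil$ and $V(M)=[r]$.  Otherwise, in each maximal arc of $V(M)$ that
meets $C(M)$, take the shortest subarc containing all its slots from $C(M)$, and
let $H(M)$ be the union of these subarcs.

In the last case every component of $M$ has fewer than $r$ positions, and so
projects injectively onto an arc.  A slot of $C(M)$ is then met by two different
components, which project into the same maximal arc of $V(M)$.  Thus $H(M)$ is
always a union of at most $g$ arcs.  Moreover:
\begin{enumerate}[label=(H\arabic*)]
\item $C(M)\subseteq H(M)\subseteq V(M)$;
\item $M'\subseteq M$ implies $H(M')\subseteq H(M)$;
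\item disjoint masks have disjoint hulls.
\end{enumerate}
Property (H1) is immediate.  In the nontrivial case of (H2), each arc of $H(M')$
lies in $V(M)$ and has both ends in $C(M)$.  For (H3), disjointness gives
$C(M_1)\cap V(M_2)=C(M_2)\cap V(M_1)=\nil$.  If both hulls are nonempty, they
therefore consist of proper arcs whose ends lie outside the other hull.  But if
two proper arcs meet, one contains an end of the other.

We now prove the following by induction on trace derivations.  \emph{If $u\in K$,
then each tuple derived from $w_u|_M$ is $w_x|_M$ for some $x$ that agrees with
$u$ outside $C(M)$; and for this target, $u\vdash H(M)$ has a $g$-derivation
unless $H(M)=\nil$.}

For a constant rule take $x=u$.  A unary rule has witnesses $u',v\in K$ such
that $u,u'$ agree on $V(M)$ and $u',v$ agree outside $C(M)$.  Take the target
given by induction for $v$, and reset it to $u$ outside $V(M)$.  By (H1), two
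uses of (D2) complete this case.

For a composition rule, let $x^{(i)}$ be the target for the child $M_i$.  Let $x$
equal $x^{(i)}$ on $C(M_i)$ and $u$ on all remaining slots.  A slot in
$V(M_i)\setminus C(M_i)$, or one with a position kept as a terminal, is complete
in no child.  Hence $x$ agrees with $x^{(i)}$ on $V(M_i)$, and the derived tuple
is $w_x|_M$.  By (H2) and (H3), the hulls $H(M_i)$ are disjoint subsets of
$H(M)$.  On its other slots $x$ agrees with $u$, so (D1) and (D3) give
$u\vdash H(M)$.  Taking $M$ to be the full mask finishes the proof.
\end{proof}

\begin{corollary}[Parity and dihedral symmetry]
For all $g\ge1$, $\LR_{2g+1}(K)=\LR_{2g}(K)$.  At every fan-out $f\ge2$, locking
is invariant under rotations and reflections of the $r$ slots.
\end{corollary}

\begin{remark}[The rank-four pattern]
A rotation turns a nested matching on four slots into a separated one.  This
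explains why the two types have the same locking threshold in \cite{Kuriyama},
and why the crossing type gains nothing at fan-out three.
\end{remark}

\subsection{Upper bounds and reduction to binary slots}

\begin{proposition}[Upper bounds]
\label{prop:upper}
$\Lock_{k,f}$ lies in $\Pi_2^p$, and it lies in $\coNP$ for $f\in\{2,3\}$.
\end{proposition}

\begin{proof}
The sets of a derivation form a laminar family with at most $2r-1$ members, and
each chain of steps (D2) can be shortened to fewer than $|K|$ steps.  So
membership in $R_g(K)$ is in $\NP$.  For $g=1$, rerooting leaves only intervals,
and each step (D3) can be made binary.  Dynamic programming over pairs
$(u,\text{interval})$ then decides membership in polynomial time.  Locking
quantifies universally over $x$.
\end{proof}

\begin{lemma}[Additional indices]
\label{lem:k}
Let $K\subseteq\{0,1\}^r$ be a binary basis sample containing the zero word.
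Obtain $K'$ by adding, for each slot $j$ and each $2\le i<k$, the word with $i$
at $j$ and $0$ elsewhere.  Then $K'$ is a basis sample for $X_{k,r}$.  For each
$g$, it satisfies $R_g(K')=\Omega$ if and only if $R_g(K)=\{0,1\}^r$.
\end{lemma}

\begin{proof}
The new words supply the missing unit vectors.  Let $x^\circ$ be $x$ with every
index above $1$ replaced by $0$.  This map sends $K'$ onto $K$ and preserves
adjacency, so $x\in R_g(K')$ implies $x^\circ\in R_g(K)$.  Conversely, a
derivation for $x^\circ$ becomes one for $x$ by adding two steps (D2) at each
leaf $j$ with $x_j\ge2$: first to the zero word, then to the new word with $x_j$
at $j$.
\end{proof}

From now on $k=2$, and a word is identified with the set of its slots of value
$1$.

\section{Sealed samples}

\subsection{The construction}

\begin{definition}[Design]
A \emph{design} consists of the following finite data.
\begin{enumerate}[label=\textup{(S\arabic*)}]
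\item A nonempty set of \emph{sites}, and a sequence $W_1,\ldots,W_N$ of sets of
      sites, called \emph{windows}.  Every site lies in some window, and the
      windows containing it are consecutive.
\item A set of \emph{tags}, each located at a site, and a \emph{tag tree} $\T$.
      This is a family of tag sets built from $\{\nil\}$ by introducing each tag
      exactly once, as a one-element extension of an earlier member.
\item A list of \emph{requests} $Q$ and a list of \emph{switches} $(Q^0,Q^1)$,
      where $Q,Q^0,Q^1$ are tag sets.
\end{enumerate}
A set $P$ of sites \emph{covers} $Q$ if, for some $\omega\in\T$, all tags of
$Q\sd\omega$ are located in $P$.  We require:
\begin{enumerate}[label=\textup{(S\arabic*)},start=4]
\item For each switch, every subset of a window that covers $Q^0$ contains the
      site of some tag of $Q^0\sd Q^1$.
\end{enumerate}
\end{definition}

The slots of the associated sample are the tags, three slots
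$\alpha_p,\beta_p,\delta_p$ for each site $p$, one slot $z$ for each request, two
slots $z,y$ for each switch, and a \emph{marker} $\star$.  The \emph{block}
$\B_p$ consists of $\alpha_p,\beta_p,\delta_p$ and the tags at $p$.  We use only
slot orders in which all blocks are intervals.

The \emph{window path} starts at $\nil$ and grows by one slot at a time, in
stages $1,\ldots,N$.  Stage $j$ first adds the $\alpha_p$ of the sites whose
first window is $W_j$.  It then adds the $\beta_p$ of the sites whose last window
is $W_j$.  The \emph{sealed sample} $K$ consists of:
\begin{itemize}
\item the \emph{base words}, namely the members of $\T$ and of the window path;
\item the word $\{z\}\cup Q$ for each request;
\item the words $c^0=\{z\}\cup Q^0$ and $c^1=\{z,y\}\cup Q^1$ for each switch;
\item the \emph{marked words} $\rho=\{\star\}\cup\{\alpha_p:p\text{ a site}\}$
      and, for each site $p$, its \emph{seal} $\sigma_p=\rho\sd\B_p$.
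\end{itemize}

\begin{lemma}[Basis and window properties]
\label{lem:window}
A sealed sample is a basis sample.  For a nonempty set $P$ of sites, some
unmarked sample word agrees with $\rho$ at $\alpha_p$ and $\beta_p$ for all
$p\in P$ if and only if $P$ lies in a window.  Any such word is on the window
path, and so contains no tag.
\end{lemma}

\begin{proof}
List the tags and the slots $\alpha_p,\beta_p$ in order of introduction, then the
slots $z$, the slots $y$, the marker, and the slots $\delta_p$.  Each slot is the
last element of exactly one nonempty sample word.  Thus $|K|=r+1$, and the
differences from $\nil$ form a unitriangular matrix.

An unmarked word containing some $\alpha_p$ is on the window path.  If
$P\subseteq W_j$, take the word between the two phases of stage $j$.  Conversely,
agreement on $P$ means that $\alpha_p$ is introduced before $\beta_{p'}$ for all
$p,p'\in P$.  So the latest first window of a site of $P$ comes no later than the
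earliest last window, and it contains $P$.
\end{proof}

\subsection{Assembling derivations}

Fix $x$ and $g$.  A word $u\in K$ is \emph{neutral on $S$} if $u\equiv_S\nil$.
The set $S$ is \emph{ready} if $\nil\vdash S$ has a $g$-derivation.  It
\emph{fits a window} if it avoids $\star$ and all sites whose blocks it meets lie
in one window.

\begin{lemma}[Assembly]
\label{lem:assembly}
The following hold in every sealed sample.
\begin{enumerate}[label=\textup{(\roman*)}]
\item A word that agrees with a base word on $S$, or outside $S$, is neutral on
      $S$.
\item Let $S$ be a union of at most $g$ arcs, and let $u$ be neutral on $S$.
      Suppose $S$ is partitioned into singletons at which $u$ agrees with $x$,
      and ready sets on which $u$ is neutral.  Then $S$ is ready.  We say that
      $S$ is \emph{assembled with $u$}.
\item Every block is ready.
\item Suppose $[r]\setminus\{\star\}$ is partitioned into ready sets.  If
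      $x_\star=0$, or if each part fits a window, then $x\in R_g(K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Base words are connected by changes of one slot, and two words differing in one
slot are $S$-adjacent for every $S$.  This gives (i).  Part (ii) follows from
(D1)--(D3).  By (i) and Lemma~\ref{lem:window}, $\rho$ is neutral on every set
that fits a window.  Assembling $[r]$ with $\nil$ or $\rho$, according to
$x_\star$, gives (iv).

For (iii), let $j\in\B_p\setminus\{\delta_p\}$.  Base words take both values at
$j$, so $\{j\}$ is ready and every sample word is neutral on it.  The word $\rho$
is neutral on $\B_p$.  So is $\sigma_p$, which agrees with $\rho$ outside $\B_p$.
Assemble $\B_p$ from singletons, using whichever of these two words agrees with
$x$ at $\delta_p$.
\end{proof}

Assembly with $\nil$ shows that a slot where $x$ is $0$ is ready.  It also shows
that a disjoint union of ready sets is ready, provided it has at most $g$ arcs.

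One request will be used repeatedly.  A \emph{triple} on three sites has a new
tag at each of them.  Each tag is introduced as an extension of $\nil$, and $Q$
consists of all three.  A set of sites covers $Q$ exactly when it contains at
least two of the three sites.  By Lemma~\ref{lem:assembly}(i), the word of the
triple is neutral on $S$ in each of two cases:
\begin{equation}
\label{eq:triple}
 z\in S\text{ and }|S\cap Q|\ge2;\qquad\quad z\notin S\text{ and }|S\cap Q|\le1.
\end{equation}

\subsection{Every derivation yields a partition}

Call $x$ \emph{saturated} if it has value $1$ at $\star$, at every $\delta_p$,
and at every slot $z$.  The values at the slots $y$ are unrestricted.

\begin{theorem}[Partition theorem]
\label{thm:partition}
Let $K$ be sealed and let $x\in R_\infty(K)$ be saturated.  Then the sites have a
partition into classes, each contained in a window, such that every request is
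covered by a class, and for every switch $Q^{x_y}$ is covered by a class.
\end{theorem}

\begin{proof}
\emph{Cells.}
Reroot at $\star$.  This gives a derivation of $u\vdash[r]\setminus\{\star\}$
with $u$ marked.  Descend from its root, and stop each branch at the first
judgement that is an instance of (D1) or has a premise with an unmarked label.
The sets $S$ at which we stop partition $[r]\setminus\{\star\}$; call them
\emph{cells}.  Each has a marked label $u_S$ with $u_S\vdash S$.  A marked and an
unmarked word differ at $\star\notin S$.  Hence, if $|S|>1$, then $u_S$ agrees
on $S$ with an unmarked word.

\emph{Intact and broken sites.}
Perform the descent one step at a time, and track the word that equals the
current label on each current set.  A step (D3) does not change it, and neither
does a step (D2) between words agreeing on the current set.  Any other step
complements it on the symmetric difference of two marked words, which is a union
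of whole blocks.  Initially it is $\rho$ or a seal, apart from the marker.  So at
the end it equals, on each block $\B_p$, either $\rho$ or the complement of
$\rho$.  Call $p$ \emph{intact} in the first case and \emph{broken} in the
second.

A cell meeting the block of a broken site $p$ has label $\sigma_p$.  So a cell
meets at most one broken block.  If $p$ is intact and $\delta_p\in S$, then
$u_S$ has value $0$ at $\delta_p$ while $x$ has value $1$.  By
Lemma~\ref{lem:increment}, two sample words differ at $\delta_p$ and agree
outside $S$.  One is $\sigma_p$, and the other is marked because
$\star\notin S$.  They differ on all of $\B_p$, so $\B_p\subseteq S$.

\emph{Classes.}
Group the intact sites according to their cells, and put each broken site in a
class of its own.  Suppose a cell $S$ contains an intact block.  Then $|S|>1$,
so $u_S$ agrees on $S$ with an unmarked word.  By Lemma~\ref{lem:window}, the
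intact sites of $S$ lie in a window and this word contains no tag.  Since
$\sigma_p$ contains all tags at $p$, the cell contains no tag of a broken site.
A cell with no intact block meets at most one block.  Thus every class lies in a
window, and
\begin{equation}
\label{eq:oneclass}
 \text{the tags in any one cell are located in a single class.}
\end{equation}

\emph{Requests.}
Consider a request or switch, and let $S$ be the cell containing its slot $z$.
Let $d$ be the vector of Lemma~\ref{lem:increment} for $u_S\vdash S$.  Marked
words vanish at all request and switch slots, so at those slots $d$ equals $x$
inside $S$ and $0$ outside.  Let $c$ be the request word, or the word $c^{d_y}$
in the case of a switch.  Let $\mathcal C$ be the set of sample words that agree
with $c$ outside $S$.  We claim that $\mathcal C$ contains a base word.

Suppose not.  No word of $\mathcal C$ is marked, so each $c'\in\mathcal C$
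belongs to a request or switch.  Its slot $z'$ lies in $S$, since otherwise $c'$
and $c$ would differ at $z'\notin S$.  Define a linear form $\theta_{c'}$ by
\[
 \theta_{c'}(v)=
 \begin{cases}
 v_{z'}&\text{if $c'$ is a request word},\\
 v_{z'}-v_{y'}&\text{if $c'$ is the word $c^0$ of a switch with slots $z',y'$},\\
 v_{y'}&\text{if $c'$ is the word $c^1$ of that switch}.
 \end{cases}
\]
It is $1$ on $c'$ and $0$ on every other sample word.  So
$\theta=\sum_{c'\in\mathcal C}\theta_{c'}$ restricts on $K$ to the indicator of
$\mathcal C$.  Two sample words that agree outside $S$ lie both in $\mathcal C$
or both outside it.  Lemma~\ref{lem:increment} therefore gives $\theta(d)=0$.
But $d_{z'}=1$ and $d_{y'}\in\{0,1\}$, so every $\theta_{c'}(d)$ is nonnegative,
and $\theta_c(d)=1$.  This contradiction proves the claim.

Thus $c\sd\omega\subseteq S$ for a base word $\omega$.  If $\omega$ is on the
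window path, it has no tags and may be replaced by $\nil$.  By
\eqref{eq:oneclass}, some class $P$ covers the tag set of $c$.  This settles all
requests, and all switches with $d_y=x_y$.

\emph{The remaining switches.}
Here $x_y=1$, the slot $y$ lies in a cell $S'\ne S$, and $P$ covers $Q^0$.  By
Lemma~\ref{lem:increment}, two sample words differ at $y$ and agree outside
$S'$.  They agree at $z$, so they are $c^0$ and $c^1$.  By
\eqref{eq:oneclass}, the tags of $Q^0\sd Q^1$ are located in one class.  By (S4)
that class is $P$.  Hence $P$ covers $Q^1$ as well.
\end{proof}

\section{Fan-out two: embedding a DNF formula}
\label{sec:dnf}

Let $\varphi$ be a DNF formula in variables $\xi_1,\ldots,\xi_n$, $n\ge1$.
Number its terms $2,\ldots,\ell-2$, where $\ell\ge3$; for $\ell=3$ the formula is
the empty disjunction.  For $\eps\in\{0,1\}$ put
\[
 \Gamma_i^\eps:=\{0,1,\ell-1,\ell\}\cup
 \{q:\text{term $q$ has no literal falsified by }\xi_i=\eps\}.
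\]
The sample will have $n+1$ zones, separated by one switch for each variable.  A
derivation of a saturated word must cut every zone at the same position, and
that position names a true term.  The extra positions $1$ and $\ell-1$ serve the
words in which some switch has $z=0$.

\subsection{The design}

\paragraph{Sites and windows.}
The sites are the pairs $(i,s)$ with $0\le i\le n$ and $1\le s\le\ell$.  Those
with first coordinate $i$ form \emph{zone} $i$.  The windows are, in order,
\begin{align*}
 W_{\rm first}&=\{(0,s):s\le\ell-2\},\\
 W_{i,q}&=\{(i-1,s):s>q\}\cup\{(i,s):s\le q\}
   &&(1\le i\le n,\ 1\le q\le\ell-1),\\
 W_{\rm last}&=\{(n,s):s\ge3\},
\end{align*}
with the pairs $(i,q)$ taken lexicographically.  They are intervals of the
lexicographic order with nondecreasing endpoints, and they exhaust the sites, so
(S1) holds.  No window has more than $\ell$ sites, and none contains both
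$(i,1)$ and $(i,\ell)$.

\paragraph{Requests.}
For every zone $i$ and every $1<s<\ell$, add a triple on $(i,1),(i,s),(i,\ell)$.

\paragraph{Switches.}
Fix $1\le i\le n$; we suppress $i$ from the names of tags.  For $1\le s\le\ell$
and $\eps\in\{0,1\}$, place a tag $\lambda_s^\eps$ at $(i-1,s)$ and a tag
$\mu_s^\eps$ at $(i,s)$.  These tags are all distinct, except that
$\lambda_\ell^0=\lambda_\ell^1$ and $\mu_\ell^0=\mu_\ell^1$.  Put
\[
 Q_i^\eps=\{\mu_1^\eps,\ldots,\mu_\ell^\eps\},\qquad
 \omega_q^\eps=\{\lambda_s^\eps,\mu_s^\eps:s>q\}\quad(0\le q\le\ell).
\]
Add to $\T$ a path from $\omega_\ell^\eps=\nil$ to $\omega_0^\eps$ as follows.
For consecutive elements $q'>q$ of $\Gamma_i^\eps$, pass from $\omega_{q'}^\eps$
to $\omega_q^\eps$ by adding first the missing tags $\lambda$ and then the missing
tags $\mu$.  The two paths share their first two steps, which lead to
$\omega_{\ell-1}^0=\omega_{\ell-1}^1$.  So each tag is introduced once.  The
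switch $(Q_i^0,Q_i^1)$ has slots $z_i,y_i$ and words $c_i^0,c_i^1$.

\begin{lemma}[Covers of a switch]
\label{lem:ladder}
For every $\omega\in\T$, the set $Q_i^\eps\sd\omega$ contains
\[
 D_q:=Q_i^\eps\sd\omega_q^\eps
     =\{\lambda_s^\eps:s>q\}\cup\{\mu_s^\eps:s\le q\}
\]
for some $q\in\Gamma_i^\eps$.  A subset of a window that covers $Q_i^\eps$ equals
$W_{i,q}$ for some $q\in\Gamma_i^\eps$ with $1\le q\le\ell-1$.  In particular,
\textup{(S4)} holds.
\end{lemma}

\begin{proof}
Between $\omega_{q'}^\eps$ and $\omega_q^\eps$, the difference contains $D_{q'}$
while tags $\lambda$ are being added, and $D_q$ afterwards.  On the other path,
past the shared steps, it contains $D_{\ell-1}$.  For any other $\omega$ it
contains $D_\ell$.  The tags of $D_0$, and those of $D_\ell$, occupy a whole
zone, which no window contains.  The other sets $D_q$ occupy exactly the $\ell$
sites of $W_{i,q}$.  Finally, $W_{i,q}$ contains $(i,1)$, the site of
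$\mu_1^0\in Q_i^0\sd Q_i^1$.
\end{proof}

\paragraph{Slot order.}
Let $Z_i$ list the blocks of $(i,1),\ldots,(i,\ell)$, where for $1<s<\ell$ the
block of $(i,s)$ is followed by the slot of its triple.  Order the slots as
\[
 \star,\ Z_0,\ z_1,y_1,\ Z_1,\ \ldots,\ z_n,y_n,\ Z_n .
\]
Call the resulting sealed sample $K_\varphi$.  Its number of slots is
\begin{equation}
\label{eq:size}
 r=3(n+1)\ell+4(n+1)(\ell-2)+4n\ell+1.
\end{equation}

\subsection{The generated words}

\begin{theorem}[DNF embedding]
\label{thm:dnf}
Write $\varphi(x)$ for $\varphi(x_{y_1},\ldots,x_{y_n})$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $x$ is saturated and $x\in R_\infty(K_\varphi)$, then $\varphi(x)$ is
      true.
\item If $\varphi(x)$ is true, or if $x$ has value $0$ at one of
      $\star,z_1,\ldots,z_n$, then $x\in R_1(K_\varphi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take the partition of Theorem~\ref{thm:partition}.  By
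Lemma~\ref{lem:ladder}, for each $i$ some $W_{i,q_i}$ with
$q_i\in\Gamma_i^{x_{y_i}}$ is a class.  The sites $(i,1)$ and $(i,\ell)$ lie in
different classes.  By the triples, every site of zone $i$ lies in one of those
two.

For $1\le i<n$, the two classes are $W_{i,q_i}$ and $W_{i+1,q_{i+1}}$.  Thus
$\{s\le q_i\}$ and $\{s>q_{i+1}\}$ partition $\{1,\ldots,\ell\}$, and all $q_i$
have a common value $q$.  In zone $0$, the site $(0,q)$ is outside $W_{1,q}$, so
it is in the class of $(0,1)$.  The only window containing $(0,1)$ is
$W_{\rm first}$, whence $q\le\ell-2$.  In the same way $(n,q+1)\in W_{\rm last}$,
whence $q\ge2$.  So $q$ is a term, and none of its literals is false.

(ii) Take $g=1$.  Write $Z_i[s,s']$ for the interval formed by the blocks of
$(i,s),\ldots,(i,s')$ and the triple slots that follow them.  We establish three
families of ready intervals.

\emph{(a) The intervals $Z_i[1,q]$ and $Z_i[q+1,\ell]$ are ready for
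$1\le q\le\ell-1$.}
The interval $Z_i[1,1]$ is a block.  For $1<s<\ell$, split $Z_i[1,s]$ into
$Z_i[1,s-1]$, the block of $(i,s)$, and the slot $z$ of its triple.  Assemble it
with $\nil$ if $x_z=0$, and otherwise with the word of the triple, using
\eqref{eq:triple}.  The same argument obtains $Z_i[s,\ell]$ from $Z_i[s+1,\ell]$.

\emph{(b) If $x_{z_i}=1$, $\eps=x_{y_i}$, $q\in\Gamma_i^\eps$ and
$1\le q\le\ell-1$, then}
\[
 J_i(q):=Z_{i-1}[q+1,\ell]\cup\{z_i,y_i\}\cup Z_i[1,q]
\]
\emph{is ready.}
The word $c_i^\eps$ agrees with $\omega_q^\eps$ outside $J_i(q)$.  It agrees with
$\nil$ on the left part, with $\omega_0^\eps$ on the right part, and with $x$ at
$z_i$ and $y_i$.  Assemble with $c_i^\eps$.

\emph{(c) The interval $E_i:=\{y_i\}\cup Z_i[1,\ell-1]$ is ready.}
This is clear if $x_{y_i}=0$, so let $x_{y_i}=1$.  Since $\mu_\ell^0=\mu_\ell^1$,
the words $c_i^1$ and $c_i^0$ agree outside $E_i$.  On $E_i$ the word $c_i^0$
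agrees with $\omega_0^0$.  So $c_i^1$ is neutral on $E_i$.  It agrees with
$\omega_0^1$ on $Z_i[1,\ell-1]$, and we assemble with it.

By (a) and (c) if $x_{z_i}=0$, and by (b) otherwise, $J_i(\ell-1)$ is ready for
every $x$.  We now apply Lemma~\ref{lem:assembly}(iv).  Consider the partition
\begin{equation}
\label{eq:lane}
 Z_0[1,q],\ J_1(q),\ \ldots,\ J_n(q),\ Z_n[q+1,\ell].
\end{equation}
If $x_\star=0$, use it with $q=\ell-1$.  If all $x_{z_i}=1$ and term $q$ is true,
use it with that $q$; every part fits a window because $2\le q\le\ell-2$.  In the
remaining case let $i$ be least with $x_{z_i}=0$, and use
\begin{gather*}
 Z_0[1,1],\ J_1(1),\ \ldots,\ J_{i-1}(1),\ Z_{i-1}[2,\ell],\ \{z_i\},\\
 E_i,\ J_{i+1}(\ell-1),\ \ldots,\ J_n(\ell-1),\ Z_n[\ell,\ell].
\end{gather*}
Again every part is ready and fits a window.
\end{proof}

\section{Fan-out four: the second quantifier}

Let $\Psi$ be a $\forall\exists$ sentence with a 3-CNF matrix.  We may assume that
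each clause has three distinct variables: delete repeated literals and
tautological clauses, and pad short clauses with both signs of new existential
variables.  We now use windows only to keep certain sites in different classes.
A literal is made false by joining its occurrences to such a site.

\subsection{The design}

\paragraph{Sites and windows.}
Each variable $\xi$ has two \emph{sides}.  Side $\eps$ consists of sites
$\mathsf H_\xi^\eps$ and $\mathsf I_\xi^\eps$, together with a site
$\mathsf O_e$ for each occurrence $e$ of the literal ``$\xi=\eps$''.  Each
occurrence $e$ has two further sites $\mathsf H_e,\mathsf Y_e$.  Each universal
variable has two further sites $\mathsf G_\xi,\mathsf G'_\xi$.  The sites named
$\mathsf H$, $\mathsf G$ or $\mathsf G'$ are \emph{homes}.  For each home there is
one window, consisting of that home and all sites that are not homes.  Thus (S1)
holds, and a set lies in a window exactly when it has at most one home.

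\paragraph{Requests.}
Each occurrence $e$ has a triple on $\mathsf O_e,\mathsf H_e,\mathsf Y_e$, with
slot $z_e$.  Each clause $\kappa$, with occurrences $e_1,e_2,e_3$, has a triple
on $\mathsf Y_{e_1},\mathsf Y_{e_2},\mathsf Y_{e_3}$, with slot $z_\kappa$.

Each variable $\xi$ has a \emph{choice request}, with slot $\hat z_\xi$.  Place a
new tag at every site of its two sides.  Add to $\T$ a path from $\nil$ that
introduces first the new tags of side $1$ and then those of side $0$.  The
request consists of the new tags of side $0$.  Its difference from any member of
$\T$ contains all new tags of one side, so a covering set contains a whole side.
Comparison with the two ends of the path shows that its word is neutral on each
single block.  The word is also neutral on the set formed by $\hat z_\xi$ and the
blocks of either side.

\paragraph{Switches.}
For universal $\xi$, place new tags $\gamma,\gamma',\tau^0,\tau^1$ at
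$\mathsf G_\xi,\mathsf G'_\xi,\mathsf I_\xi^0,\mathsf I_\xi^1$ respectively, each
introduced as an extension of $\nil$.  The switch has slots $z_\xi,y_\xi$ and
sets $Q^\eps=\{\gamma,\gamma',\tau^\eps\}$.  A subset of a window that covers
$Q^\eps$ contains $\mathsf I_\xi^\eps$ and one of $\mathsf G_\xi,\mathsf G'_\xi$.
In particular, (S4) holds.

\paragraph{Slot order.}
From here on, the name of a site also denotes its block.  After $\star$,
concatenate the following segments in any order:
\[
\begin{array}{ll}
 \mathsf H_\xi^0,\ (\mathsf O_e\text{ of side }0),\ \mathsf I_\xi^0,\
 \hat z_\xi,\ \mathsf I_\xi^1,\ (\mathsf O_e\text{ of side }1),\ \mathsf H_\xi^1
   &\text{for each variable},\\[1mm]
 \mathsf G_\xi,\ z_\xi,\ y_\xi,\ \mathsf G'_\xi
   &\text{for each universal variable},\\[1mm]
 \mathsf H_e,\ z_e&\text{for each occurrence},\\[1mm]
 \mathsf Y_{e_1},\ z_\kappa,\ \mathsf Y_{e_2},\ \mathsf Y_{e_3}
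   &\text{for each clause}.
\end{array}
\]
Call the resulting sealed sample $K_\Psi$.

\subsection{Correctness}

\begin{theorem}[Two-quantifier embedding]
\label{thm:qbf}
If $\Psi$ is true, then $R_2(K_\Psi)=\{0,1\}^r$.  If $\Psi$ is false, then
$R_\infty(K_\Psi)\ne\{0,1\}^r$.
\end{theorem}

\begin{proof}
Suppose $R_\infty(K_\Psi)$ is the whole cube.  Given values of the universal
variables, write them at the slots $y_\xi$ of a saturated word $x$, and apply
Theorem~\ref{thm:partition}.  For each variable choose a side that lies within a
class, and give the variable the \emph{other} value.  If $\xi$ is universal and
$\eps=x_{y_\xi}$, then $\mathsf I_\xi^\eps$ shares a class with $\mathsf G_\xi$ or
$\mathsf G'_\xi$, and hence not with $\mathsf H_\xi^\eps$.  So side $\eps$ is not
chosen, and $\xi$ receives the prescribed value.

If an occurrence $e$ of $\xi$ is false, then $\mathsf O_e$ shares a class with
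the home of the chosen side of $\xi$.  It is therefore not in the class of
$\mathsf H_e$.  The triple of $e$ puts $\mathsf Y_e$ in the class of one of those
two homes.  If all occurrences in a clause were false, their sites $\mathsf Y_e$
would lie in the classes of three different homes.  No class would then cover the
triple of the clause.  Hence the matrix is satisfied, and $\Psi$ is true.

Conversely, let $\Psi$ be true, let $x$ be arbitrary, and take $g=2$.  Give each
universal $\xi$ the value $x_{y_\xi}$, and extend to a satisfying assignment.  We
construct disjoint ready sets, each a union of at most two intervals with at most
one home.  When a request word is named below and $x$ is $0$ at its slot,
assemble with $\nil$ instead.

\emph{Variables.}
If $\xi$ has value $\eps$, let $F_\xi$ be the interval formed by $\hat z_\xi$ and
side $1-\eps$.  It is assembled from blocks with the choice word.

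\emph{Switches.}
Let $\xi$ be universal with value $\eps$.  If $x_{z_\xi}=1$, take
$\mathsf G_\xi\cup\{z_\xi,y_\xi\}\cup\mathsf I_\xi^\eps$.  The word $c^\eps$
agrees with $\{\gamma'\}$ outside this set, and with $\{\gamma\}$ and
$\{\tau^\eps\}$ on its two blocks.  So the set is assembled with $c^\eps$.

If $x_{z_\xi}=0$ and $\eps=1$, then $F'=F_\xi\cup\mathsf I_\xi^1$ is a ready
interval.  Replace $F_\xi$ by $F'\cup\{y_\xi\}$.  The words $c^1$ and $c^0$ agree
outside this set, and $c^0$ agrees on it with $\{\tau^0\}$.  Also $c^1$ agrees
with $\{\tau^1\}$ on $F'$.  So the set is assembled with $c^1$.

\emph{Clauses.}
In each clause $\kappa$ choose a true occurrence $e^*$.  Let $N_\kappa$ be the
interval $\mathsf Y_{e_1},z_\kappa,\mathsf Y_{e_2}$ if $e^*\ne e_3$, and the
interval $z_\kappa,\mathsf Y_{e_2},\mathsf Y_{e_3}$ otherwise.  By
\eqref{eq:triple}, it is assembled with the word of the clause triple.  It
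contains $\mathsf Y_{e^*}$ and one other block $\mathsf Y_{e'}$.  Let $e''$ be the
third occurrence, and put
\[
 N_{e^*}=\mathsf O_{e^*},\qquad N_{e'}=N_\kappa,\qquad N_{e''}=\mathsf Y_{e''}.
\]
The block $\mathsf O_{e^*}$ has not been used before, because $e^*$ is true.  Each
$N_e$ is a ready interval with no home, and it contains exactly one tag of the
triple of $e$.  By \eqref{eq:triple}, the set $\mathsf H_e\cup\{z_e\}\cup N_e$ is
assembled with the word of that triple.  Take these three sets.

Apart from $\star$, the unused slots form whole blocks, together with switch
slots at which $x$ is $0$.  Take each of these as a separate part.  All parts are
ready and fit a window, so Lemma~\ref{lem:assembly}(iv) gives $x\in R_2(K_\Psi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Proposition~\ref{prop:upper}.  The samples $K_\varphi$ and
$K_\Psi$ are constructible in polynomial time, and they are basis samples by
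Lemma~\ref{lem:window}.  By Theorems~\ref{thm:halving}, \ref{thm:dnf} and
\ref{thm:qbf}, $K_\varphi$ locks at every $f\ge2$ if $\varphi$ is valid, and
$K_\Psi$ locks at every $f\ge4$ if $\Psi$ is true.  Otherwise $R_\infty$ is not
the whole cube, which excludes locking at every fan-out and in every slot order.
Lemma~\ref{lem:k} transfers both reductions to every $k$.
\end{proof}

\begin{corollary}[The context-free learner]
For the substitutable languages $\{a_{1,x_1}\cdots a_{r,x_r}:x\in\Omega\}$ with
fixed $k\ge2$, it is $\coNP$-complete to decide whether a basis sample is
characteristic for the Clark--Eyraud construction, that is, the CFG constructor
of \cite[Section~2]{Kuriyama} with the trivial observer.
\end{corollary}

\begin{proof}
Its states are pairs of a sample word and an interval.  Its rules emit a letter,
split an interval in two, or pass to a sample word with the same factor or the
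same context.  These are (D1), binary (D3) and (D2) on intervals.  By rerooting,
it generates exactly $R_1(K)$.
\end{proof}

\section{Limits of locking certificates}

\begin{corollary}[No complete efficient certificates]
Fix $k,f\ge2$ and assume $\NP\ne\coNP$.  No sound system of polynomial-size,
polynomial-time checkable certificates proves locking for all locking basis
samples.  If $f\ge4$, the same holds for nonlocking.
\end{corollary}

\begin{proof}
Such a system would put a $\coNP$-hard problem in $\NP$.  For the second statement,
note that a $\Pi_2^p$-hard problem is also $\NP$-hard.
\end{proof}

For the particular certificates of \cite{Kuriyama}, no hypothesis is needed.  A
Horn certificate shows that all generated words satisfy an implication between
two slots.  A Cartesian certificate tree starts from \emph{atomic facts}, each a
set of fillings derivable from one state.  It combines them by unary routing,
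which keeps the certified set, and by products over disjoint sets of slots, with
all other slots fixed.  A \emph{start cover} is a family of such trees, its
\emph{branches}, whose sets exhaust the cube \cite[Appendix~G]{Kuriyama}.  The
rank-four examples there use facts on at most two slots and at most two branches.

\begin{theorem}[Unconditional certificate bounds]
For every $n\ge1$ there are binary basis samples with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item With $r=25n+14$, the sample locks at no fan-out.  Yet at fan-out two it
      generates all but at most a $2^{-n-1}$ fraction of the cube, and it
      generates every pattern on every set of $n$ slots.
\item With $r=36n+21$, the sample locks at fan-out two.  Yet at every fan-out, a
      start cover needs at least $2^n$ branches if the mask $M$ of each atomic
      fact satisfies $|C(M)|\le4$.
\end{enumerate}
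\end{theorem}

\begin{proof}
For (i), take the empty disjunction, with $\ell=3$.  By Theorem~\ref{thm:dnf}, no
saturated word is generated.  Every word missing at fan-out two has value $1$ at
the $n+1$ slots $\star,z_1,\ldots,z_n$.  Any $n$ slots omit one of these, which
may be set to $0$.

For (ii), take the valid formula with one empty term, with $\ell=4$.  For every
$\ell$, the word $c_i^\eps$ has Hamming distance at least $\ell+1$ from each
sample word not containing $z_i$.  For members of $\T$ this follows from
Lemma~\ref{lem:ladder}, since $|D_q|=\ell$.  A seal contains at most one tag of
$Q_i^\eps$ and also differs at $\star$.  The other words contain no tag of
$Q_i^\eps$.

A derivation from a state with mask $M$ changes a slot only through a rule (L2)
whose witnesses differ at that slot and agree outside $C(M)$.  So every atomic
fact is constant in those of $z_1,\ldots,z_n$ that it involves.  Routing and
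products preserve this, as in the selector constancy lemma of \cite{Kuriyama}.
Each branch therefore covers only one of the $2^n$ patterns on these slots.  The
values of $r$ come from \eqref{eq:size}.
\end{proof}

Thus a nonlocking invariant may have to involve linearly many slots, which is
optimal up to the constant.

Finally, \cite[Appendix~F]{Kuriyama} proposes to draw the critical two-slot
exchanges of a sample as chords, and asks whether bounded structure of their
crossing graph gives tractable sufficient or exact criteria.  Criticality is not
defined there in general.  In the rank-four examples, an exchange that factors
through two single-slot exchanges is not counted as critical.  Under any
definition with that property, the next proposition rules out an exact
polynomial-time criterion unless $\mathsf P=\NP$.

\begin{proposition}[Hardness with an empty crossing graph]
In $K_\varphi$, any two words at Hamming distance two have a common neighbour in
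the sample.  Hence $\Lock_{2,2}$ is $\coNP$-complete on basis samples with this
property.
\end{proposition}

\begin{proof}
We check that distinct words at distance at most two are both base words.  A
switch word is at distance at least $\ell+1$ from the words without its slot
$z_i$, as shown above, and $|c_i^0\sd c_i^1|=2\ell-1$.  A triple word differs from
every other sample word at its slot $z$ and in at least two tags.  Two marked
words differ on a whole block.  By Lemma~\ref{lem:window}, a base word agrees with
$\rho$ on at most $\ell$ of the at least $2\ell$ blocks.  So it differs from any
marked word at $\star$ and in at least $\ell-1\ge2$ blocks.

The base words form a tree in which each edge changes its own slot.  Their Hamming
distance is therefore their distance in this tree.
\end{proof}

\section{Discussion and research interpretation}

At minimum sample size, the arithmetic part of locking on $X_{k,r}$ is one
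determinant.  Theorem~\ref{thm:main} measures the part that remains:
\[
 \boxed{
 \begin{array}{c|c|c}
 \text{fan-out}&\text{sets of slots in a derivation}&\text{locking of basis samples}\\
 \hline
 2,\ 3&\text{one arc}&\coNP\text{-complete}\\
 f\ge4&\text{at most }\lfloor f/2\rfloor\text{ arcs}&\Pi_2^p\text{-complete}
 \end{array}}
\]
With one arc, a single word can be parsed efficiently, and the difficulty is that
different words need different parses.  With two arcs, the choice of a parse
supplies a second quantifier.  Crossing, which first becomes schedulable at
fan-out four, thus accounts for the second level of the hierarchy.  The first
level is present without it.

The results leave room for sufficient criteria and for restricted classes of
samples.  Our reductions use exchanges with large supports.  We do not know the
complexity for basis samples that are connected by exchanges of at most two
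slots, and crossing graphs may still be useful for that class.

\end{document}
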